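\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{ex}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Eigenvalue bounds for a block diagonal preconditioner]{A short proof of the eigenvalue bounds for a block diagonal preconditioner of $3\times3$ block saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Abdolmaleki, Karimi and Salkuyeh on the spectrum of their block diagonal preconditioner, for $3\times3$ block saddle point problems with a symmetric positive definite leading block and constraint blocks of full row rank. One determinant identity gives both the multiplicity of the eigenvalue $1$ and a cubic equation for each other eigenvalue. Evaluating the cubic at $1$ then replaces Cauchy's root bounds and the two cases of the original result. The bounds obtained are strictly sharper, and they cannot be improved by a constant factor.
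\end{abstract}

\subjclass[2020]{65F08, 65F10, 15A42}
\keywords{$3\times3$ block saddle point, block diagonal preconditioner, eigenvalue bounds}
\maketitle

\section{Introduction}\label{Sec1}

Consider a linear system with the coefficient matrix
\begin{equation}\label{system}
\mathcal{A}=\begin{pmatrix}
A & B^T & 0\\
-B & 0 & -C^T\\
0 & C & 0
\end{pmatrix}.
\end{equation}
Throughout the paper, $A\in\mathbb{R}^{n\times n}$ is symmetric positive definite (SPD), and the rows of each of $B\in\mathbb{R}^{m\times n}$ and $C\in\mathbb{R}^{l\times m}$ are linearly independent, so that $n\ge m\ge l\ge1$. Up to the sign of the second block row, such matrices occur in discretizations of Maxwell's equations \cite{Chen}, in quadratic programming \cite{Han} and in least squares computations \cite{Yuan}.

Preconditioners for these systems have been built from Schur complements by Huang and Ma \cite{HuangMa} and by Xie and Li \cite{XieLi}, and from shift-splittings by Cao \cite{Cao}. Abdolmaleki, Karimi and Salkuyeh \cite{AKS} avoided Schur complements by taking
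\begin{equation}\label{prec}
\mathcal{M}=\begin{pmatrix}
A&0&0\\ 0&G&0\\ 0&0&H
\end{pmatrix},\qquad
G=\alpha I+\beta BB^T,\quad H=\alpha I+\beta CC^T,
\end{equation}
with $\alpha,\beta>0$. To state their main result, put
\[
S=BA^{-1}B^T,\qquad T=C^TH^{-1}C,
\]
and associate with a nonzero vector $y$ the numbers
\begin{equation}\label{pq}
p=\frac{y^*Sy}{y^*Gy},\qquad q=\frac{y^*Ty}{y^*Gy}.
\end{equation}
Here $p>0$ and $q\ge0$, because $G$ and $S$ are SPD and $T$ is positive semi-definite. According to \cite[Theorem 2.2]{AKS}, the eigenvalue $1$ of $\mathcal{M}^{-1}\mathcal{A}$ has algebraic multiplicity $n-m$, with eigenvectors given by the null space of $B$, and every other eigenvalue $\lambda$ satisfies
\begin{equation}\label{old}
\begin{aligned}
\frac{p}{1+2p+q}&\le|\lambda-1|<2+p+q &&\text{if } p+q>1,\\
\frac{p}{2+p}&\le|\lambda-1|\le3 &&\text{if } p+q\le1,
\end{aligned}
\end{equation}
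for some $0\ne y\in\mathbb{R}^m$.

The proof in \cite{AKS} is the only earlier one known to us. It distinguishes cases according to which blocks of an eigenvector vanish, derives a cubic equation for $\lambda$, shifts the variable, and invokes Cauchy's upper and lower bounds for polynomial roots. As written, it determines the geometric multiplicity of $1$, and its vector $y$ is a block of an eigenvector and so may be complex. Further arguments are therefore needed for the algebraic multiplicity and for a real $y$.

In this paper we prove the whole statement, including these two points, with \eqref{old} replaced by the single stronger estimate
\begin{equation}\label{new}
\frac{p}{1+p+q}<|\lambda-1|<\sqrt{1+p+q}.
\end{equation}
A determinant takes the place of the case analysis of eigenvectors, and no theorem on the location of polynomial roots is used. The main observation is that the distances from $1$ to the three roots of the cubic have product $p$. The lower bound is thus a consequence of the upper one, and the same product formula proves the upper bound.

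The quotients \eqref{pq} and the cubic itself are due to \cite{AKS}; we derive the cubic again below. Our other tools are standard. Real and nonreal eigenvalues of saddle point matrices with a negated block row were studied by Benzi and Simoncini \cite{BS}. Cubic polynomials appear in the bounds of Bradley and Greif \cite{BG} for symmetric double saddle point matrices. They also appear in the analysis of block triangular preconditioners by Bakrani Balani et al.\ \cite{BBMH}, who use characteristic polynomials to count unit eigenvalues.

Section \ref{sec2} contains the proof. In Section \ref{sec3} an example shows that both sides of \eqref{new} are asymptotically attained, and Section \ref{sec4} concludes the paper.

As for notation, $y^*$ is the conjugate transpose of $y$, and $(x;y;z)$ is the column vector with blocks $x$, $y$ and $z$. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues of a matrix with real spectrum.

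\section{The new proof}\label{sec2}

We first locate the roots of the cubic, and then turn to the preconditioned matrix.

\begin{thm}\label{cubic}
Let $0<p\le s$. Then every root $\lambda$ of $f(t)=(t-1)(t^2+s)+p$ satisfies
\[
\frac{p}{1+s}<|\lambda-1|<\sqrt{1+s}.
\]
\end{thm}

\begin{proof}
A real root $r$ satisfies $(1-r)(r^2+s)=p$. The left-hand side is nonpositive for $r\ge1$ and exceeds $s$ for $r<0$, so $0\le r<1$. If $\lambda$ is a nonreal root, the other two roots are $\bar\lambda$ and a real root $r$, and
\[
(1-r)|1-\lambda|^2=f(1)=p=(1-r)(r^2+s).
\]
Hence $|1-\lambda|^2=r^2+s<1+s$. Thus all three roots, real or not, are at distance less than $\sqrt{1+s}$ from $1$. The product of the three distances is $f(1)=p$, so each of them exceeds $p/(1+s)$.
\end{proof}

\begin{thm}\label{main}
Let $A$ be SPD, let $B$ and $C$ have full row rank, and let $\alpha,\beta>0$. Then the following statements hold.
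\begin{itemize}
\item[(i)] The algebraic multiplicity of $1$ as an eigenvalue of $\mathcal{M}^{-1}\mathcal{A}$ is exactly $n-m$. If $x_1,\dots,x_{n-m}$ is a basis of the null space of $B$, the vectors $(x_i;0;0)$ form a basis of the corresponding eigenspace.
\item[(ii)] For each eigenvalue $\lambda\ne1$ there is a vector $0\ne y\in\mathbb{R}^m$ whose quotients \eqref{pq} satisfy \eqref{new}, and hence \eqref{old}.
\end{itemize}
\end{thm}

\begin{proof}
For $t\ne0,1$, the Schur complement of the first and third diagonal blocks in
\[
t\mathcal{M}-\mathcal{A}=\begin{pmatrix}
(t-1)A&-B^T&0\\ B&tG&C^T\\ 0&-C&tH
\end{pmatrix}
\]
is
\[
tG+\frac{S}{t-1}+\frac{T}{t}=\frac{F(t)}{t(t-1)},
\qquad\text{where}\quad F(t)=(t-1)(t^2G+S+T)+S.
\]
The determinant of $t\mathcal{M}-\mathcal{A}$ is the product of the determinants of these two blocks and of their Schur complement \cite[Section 0.8.5]{HJ}. Therefore
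\begin{equation}\label{det}
t^{m-l}\det(t\mathcal{M}-\mathcal{A})=\det A\,\det H\,(t-1)^{n-m}\det F(t).
\end{equation}
Both sides are polynomials, so \eqref{det} holds for all $t$. Since $F(1)=S$ is nonsingular, the algebraic multiplicity of $1$ is $n-m$. The $n-m$ independent vectors $(x_i;0;0)$ are annihilated by $\mathcal{M}-\mathcal{A}$, so they span the eigenspace. This proves (i).

Next, let $\lambda\ne1$ be an eigenvalue. By \eqref{det}, $F(\lambda)y=0$ for some $0\ne y\in\mathbb{C}^m$, and then
\[
0=\frac{y^*F(\lambda)y}{y^*Gy}=(\lambda-1)(\lambda^2+p+q)+p.
\]
Theorem \ref{cubic} with $s=p+q$ gives \eqref{new} for this $y$.

To make $y$ real, put $d=|\lambda-1|$ and $N=G+S+T$. The two inequalities in \eqref{new} say that
\[
y^*(dN-S)y>0\qquad\text{and}\qquad y^*(N-d^2G)y>0.
\]
One of these two real symmetric matrices is SPD: the first if $d\ge1$, and the second if $d\le1$. Call the other one $K$, and write $y=a+ib$ with $a,b$ real. Since $a^TKa+b^TKb=y^*Ky>0$, one of the vectors $a$ and $b$ satisfies both inequalities.

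Finally, \eqref{new} implies \eqref{old}, because $1+p+q<1+2p+q$ and $\sqrt{1+p+q}<2+p+q$, while $1+p+q\le2$ when $p+q\le1$.
\end{proof}

\begin{rem}
The estimate \eqref{new} also holds for the vector used in the proof in \cite{AKS}, namely the middle block $y$ of any eigenvector $(x;y;z)$ for $\lambda\ne1$. Indeed, the eigenvalue equations are
\[
(\lambda-1)Ax=B^Ty,\qquad \lambda Gy+Bx+C^Tz=0,\qquad \lambda Hz=Cy.
\]
Multiplying the second by $\lambda(\lambda-1)$ and using the other two gives $F(\lambda)y=0$. Moreover $y\ne0$, since otherwise $x=0$ and $C^Tz=0$, whence $z=0$.
\end{rem}

\begin{rem}
The proof uses nothing about $G$ and $H$ except that they are SPD, so Theorem \ref{main} holds for any SPD choice of these blocks. Also, the bounds in \eqref{new} are $y^*Sy/y^*Ny$ and $(y^*Ny/y^*Gy)^{1/2}$. All eigenvalues $\lambda\ne1$ therefore lie in one annulus,
\[
\lambda_{\min}(N^{-1}S)<|\lambda-1|<\sqrt{\lambda_{\max}(G^{-1}N)}.
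\]
Apart from strictness, the outer radius can also be obtained from Bendixson's classical bounds on the real and imaginary parts of eigenvalues, applied to $\mathcal{M}^{-1/2}\mathcal{A}\mathcal{M}^{-1/2}$. See \cite{SH} for their use with other $3\times3$ block preconditioners.
\end{rem}

\section{Sharpness of the bounds}\label{sec3}

We compare \eqref{new} with \eqref{old} on a family whose spectrum can be found by hand.

\begin{ex}
Fix $p>0$, and take $n=m=l=1$, $A=1/p$, $B=C=1$ and $\alpha=\beta=1/2$. Then $G=H=T=1$ and $S=p$, so the quotients \eqref{pq} equal $p$ and $1$ for every $y$. By \eqref{det}, the eigenvalues of $\mathcal{M}^{-1}\mathcal{A}$ are the roots of the polynomial $f$ in Theorem \ref{cubic} with $s=1+p$.

For $p=5/4$ we have $f(t)=(t-\frac12)(t^2-\frac12t+2)$, and the distances from $1$ to the eigenvalues are $1/2$ and $\sqrt{5/2}\approx1.58$. The two estimates read
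\[
\text{\eqref{old}:}\quad \tfrac{5}{18}\le|\lambda-1|<\tfrac{17}{4},
\qquad\qquad
\text{\eqref{new}:}\quad \tfrac{5}{13}<|\lambda-1|<\tfrac{\sqrt{13}}{2}\approx1.80.
\]

As $p\to0$, the polynomial $f$ tends to $(t-1)(t^2+1)$. For small $p$ it therefore has a nonreal root $\lambda$ and a real root $r$, and $r\to1$. The identities in the proof of Theorem \ref{cubic} give
\[
\frac{p/(1+s)}{|r-1|}=\frac{|\lambda-1|^2}{1+s}=\frac{r^2+s}{1+s}\longrightarrow1.
\]
Consequently, neither bound in \eqref{new} can be improved by a constant factor.
\end{ex}

\section{Conclusion}\label{sec4}

For $A$ SPD, $B$ and $C$ of full row rank and all $\alpha,\beta>0$, the spectral theorem of \cite{AKS} has been derived from the determinant identity \eqref{det} and the value of a cubic at $1$. The argument gives the exact algebraic multiplicity of the unit eigenvalue and a real vector $y$. It also replaces the two cases in \eqref{old} by the single, asymptotically sharp estimate \eqref{new}.

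\end{document}
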